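\RequirePackage{fix-cm}
\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\begin{document}

\title{An asymptotic $(1+\ln 2+\varepsilon)$--approximation for packing non-increasing bar charts with any fixed number of bars}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Packing non-increasing bar charts with any fixed number of bars}
\institute{}
\maketitle

\begin{abstract}
We study the packing of bar charts with at most $b$ bars in a unit-height strip of minimum length. For $b=2$, Erzin, Melidi, Nazarenko and Plotnikov obtained the ratio $3/2$ for charts that are non-increasing and big (have a bar higher than $1/2$), and then showed that the first assumption can be dropped. We ask which assumption keeps the ratio bounded when $b$ grows, and find that the roles are reversed. For any fixed $b$ and $\varepsilon>0$, non-increasing charts can be packed in polynomial time into $(1+\ln 2+\varepsilon)\,OPT+O(1)$ cells. If they are also big, the additive term is not needed, but for $b\geq 3$ there is no approximation scheme unless P=NP. For charts that are only big, we obtain the ratio $1+1/2+\ldots+1/b+\varepsilon$ for any fixed $b$, and prove that logarithmic growth in $b$ is unavoidable unless P=NP.
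\end{abstract}

\section{Introduction}
The packing of bar charts arose in choosing the start years of oil and gas projects under a limit on the annual output \cite{EMNP1,EMNP2}. A project is represented by a bar chart (BC) with one bar per year. Most of the theory concerns projects that last two years. A real project lasts much longer, and its output often declines from year to year.

In mathematical terms, a BC is a sequence of unit-length bars with heights in $(0,1]$, and a $b$-BC is a BC with $b$ bars. The bars of a BC must occupy consecutive cells of a strip in their given order. The total height in a cell may not exceed 1, and the number of occupied cells is to be minimized.

For arbitrary 2-BCs, Erzin, Melidi, Nazarenko and Plotnikov constructed a packing of length at most $2\,OPT+1$ \cite{EMNP1}. In \cite{EMNP2} they considered big 2-BCs, which have a bar higher than $1/2$. They obtained the ratio $3/2$, first for big non-increasing 2-BCs and then for all big ones. Erzin and Shenmaier improved the two estimates to $5/4$ and $16/11$ \cite{ES}. Erzin, Kononov, Melidi and Nazarenko improved them further to $OPT+1$ and $4/3\ OPT+2/3$ \cite{EKMN}. Barkel and Delorme developed exact methods \cite{BD}, and Erzin and Sharankhaev gave approximation algorithms for 3-BCs \cite{ESh}.

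The case $b=1$ is the Bin Packing Problem (BPP), for which Fernandez de la Vega and Lueker obtained an asymptotic approximation scheme by linear grouping \cite{FL}. For larger $b$, the closest well-studied problem is the $d$-dimensional Vector Bin Packing Problem (VBPP). For fixed $d$, Chekuri and Khanna achieved the ratio $O(\log d)$ \cite{CK}, and Bansal, Caprara and Sviridenko achieved the asymptotic ratio $1+\ln d+\varepsilon$ \cite{BCS}. Sandeep proved that the order $\log d$ is optimal unless P=NP \cite{Sandeep}.

One may therefore expect the ratio for $b$-BCs to grow with $b$. We ask whether either of the two assumptions of \cite{EMNP2} prevents this. For two bars, that paper shows that bigness alone gives the same estimate as both assumptions. We show that for many bars monotonicity is what matters. For fixed $b$ and $\varepsilon>0$, the results are as follows.
\begin{itemize}
\item Non-increasing BCs admit the asymptotic ratio $1+\ln2+\varepsilon$, where $1+\ln 2<1.694$. If they are also big, the ratio is absolute (Theorem~\ref{t1}).
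\item For $b\geq3$, big non-increasing $b$-BCs admit no asymptotic approximation scheme unless P=NP (Theorem~\ref{t2}). So the estimate $OPT+1$ of \cite{EKMN} is special to two bars.
\item Big BCs admit the ratio $H_b+\varepsilon$, where $H_b=1+1/2+\ldots+1/b$ (Theorem~\ref{t3}). Note that $H_2=3/2$.
\item Unless P=NP, the ratio for big $b$-BCs must grow as $\Omega(\log b)$ (Theorem~\ref{t4}).
\end{itemize}
We know of no earlier ratio independent of $b$, even for big non-increasing BCs. The degrees of our running times depend on $b$ and $\varepsilon$, and for big 2-BCs the estimates of \cite{EKMN} remain better than ours.

Section 2 contains the definitions and three auxiliary properties. Section 3 presents the algorithm $T$ for non-increasing BCs, and Section 4 presents the algorithm $R$ for big BCs. Each of these two sections ends with the corresponding lower bound. Section 5 lists the remaining questions.

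\section{Formulation of the problem}
We are given a set $S$ of $n$ BCs, each with at most $b$ bars. The bars of BC $i$ have rational heights $h_i(0),h_i(1),\ldots\in(0,1]$. We put $h_i(t)=0$ if $t<0$ or if $t$ is beyond the last bar. The cells of the strip are numbered $1,2,\ldots$.

\begin{definition}
BC $i$ is \emph{non-increasing} if $h_i(0)\geq h_i(1)\geq\ldots$. It is \emph{big} if one of its bars is higher than $1/2$, and \emph{ordinary} otherwise.
\end{definition}

\begin{definition}
A \emph{packing} gives each BC $i$ a start cell $p(i)$. The \emph{load} of cell $j$ is $\sum_i h_i(j-p(i))$. The packing is \emph{feasible} if no load exceeds 1. Its \emph{length} is the number of cells with positive load.
\end{definition}

Let $OPT$ be the minimum length of a feasible packing of $S$. Empty cells can be deleted, so we assume that the optimal packing occupies the cells $1,\ldots,OPT$.

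We fix $b$ and a rational $\varepsilon\in(0,1/2)$. Constants, including $O(1)$, may depend on both, but the factor hidden in $O(\varepsilon)$ is absolute. Put $K=\lceil b/\varepsilon\rceil$.

\begin{definition}
A \emph{block} is a feasible packing of a subset of $S$ in which all start cells belong to $\{1,\ldots,K\}$.
\end{definition}

A block lies within the first $K+b$ cells. Blocks that partition $S$ can be laid side by side to form a feasible packing. Conversely, cut the strip into intervals of $K$ cells, and group the BCs of the optimal packing by the interval in which they start. This partitions $S$ into $N=\lceil OPT/K\rceil$ blocks, which we call \emph{optimal}. We have
\begin{equation}\label{e1}
 N(K+b)\leq(1+\varepsilon)\,OPT+O(1).
\end{equation}

\begin{property}\label{p1}
If all BCs are big, then $OPT\geq n$. In this case, a polynomial algorithm with the estimate $\rho\,OPT+O(1)$ yields one with the estimate $(\rho+\varepsilon)\,OPT$.
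\end{property}
Indeed, bars higher than $1/2$ lie in different cells. The additive term is thus at most $\varepsilon\,OPT$ unless $n$ is bounded by a constant, and then we can enumerate all packings.

\begin{property}\label{p2}
Suppose that each of several objects is distributed among its options in non-negative fractions with sum 1, subject to $d$ further linear constraints. At a vertex of this polytope, at most $d$ objects are split between several options.
\end{property}
This holds because the number of positive variables at a vertex is at most the number of objects plus $d$.

\begin{property}\label{p3}
Let vectors from $[0,\delta]^d$ have sum $\sigma$, and let $m\geq1$ be an integer. In polynomial time the vectors can be divided into $m$ parts so that, for each $j$, the $j$th coordinates in each part sum to at most $\sigma_j/m+d\delta$.
\end{property}
For $m=1$ this is trivial. For $m>1$, select fractions of the vectors whose sum is exactly $\sigma/m$, at a vertex of the corresponding polytope. The vectors with positive fractions form the first part, which satisfies the bound by Property~\ref{p2}. The others sum to at most $(m-1)\sigma/m$, and we continue by induction.

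\section{Algorithm $T$}
In this section all BCs are non-increasing. A first bar close to 1 leaves very little room in its cell, so arbitrarily low bars of other BCs matter. For this reason we cannot round the heights to a fixed grid. We measure each bar relative to the room in its cell, and we round these rooms by linear grouping \cite{FL}, from the right end of a block to the left.

The rounding costs a factor of 2. To reduce it to $1+\ln2$, we first pack half of the BCs of each rounded type without any rounding. This is the Round and Approx idea of \cite{BCS}, which we use in a greedy form. Very small objects are handled by linear programming, as in \cite{CK}.

Put $\delta=1/(4K)$, $Q=5K^2$ and $M=4(Q+1)$. Vectors are compared coordinatewise.

\begin{definition}
Let $\theta\in[0,1]^K$. The \emph{profile} of BC $i$ with start cell $s\leq K$ is the vector with coordinates $h_i(j-s)/\theta_j$, $j=1,\ldots,K$, except that coordinate $s$ is 0 if $i$ is big. Here $0/0=0$, and $x/0=\infty$ for $x>0$.
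\end{definition}

\begin{definition}
A \emph{template} consists of
\begin{itemize}
\item a vector $\theta$, each coordinate of which equals 1 or $1-h_i(0)$ for a big $i\in S$;
\item a list of at most $Q$ \emph{slots}, each of which is big or ordinary and has a start cell $s\leq K$ and a vector $u$, called its \emph{bound};
\item a \emph{reserve} vector $g$.
\end{itemize}
The big slots have different start cells. The bounds and the reserve belong to $\{0,1/M,\ldots,1\}^K$, and their sum is at most $5/4$ in each coordinate.
\end{definition}

Within a template, profiles are taken with respect to its $\theta$. An ordinary BC \emph{fits} an ordinary slot $(s,u)$ if its profile at $s$ is at most $u$. A big BC $i$ \emph{fits} a big slot $(s,u)$ if its profile at $s$ is at most $u$ and $1-h_i(0)\geq\theta_s$. An ordinary BC is \emph{small} at $s$ if no coordinate of its profile at $s$ exceeds $\delta$.

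\begin{definition}
A \emph{plan} is a set of templates $\tau$ with positive integer multiplicities $N_\tau$. An \emph{assignment} to the plan does one of three things with each BC. It sends the BC to a slot that it fits, or sends it to the reserve of a template with a start cell at which it is small, or discards it. Each slot of $\tau$ may receive at most $N_\tau$ BCs. The profiles sent to the reserve $g$ of $\tau$ must sum to at most $N_\tau g$.
\end{definition}

An assignment defines at most $Q+K$ non-negative \emph{weight functions} on $S$ per template. For each slot, we take the indicator of the BCs sent to it. For each $j\leq K$, we take the function that equals coordinate $j$ of the profile on the BCs sent to the reserve, and 0 on the other BCs. The weight $\omega(U)$ of a set $U$ is the sum of the weights of its members.

Let $C$ be the constant from Lemma~\ref{l3} below. Algorithm $T$ enumerates all plans with at most $C$ templates and total multiplicity at most $bn$. There are polynomially many of them. For each plan it performs four steps.
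\begin{enumerate}
\item Find an optimal vertex of the linear relaxation of the problem of finding an assignment with the fewest discarded BCs. Discard also the BCs that are split.
\item Remove blocks from $S$ until the remaining set has at most half of the total weight for every weight function (Lemma~\ref{l4}).
\item Pack the remaining BCs that were not discarded, using the templates (Lemma~\ref{l2}).
\item Put each remaining discarded BC in a block of its own.
\end{enumerate}
The algorithm returns the shortest packing obtained.

\begin{lemma}\label{l1}
Let some non-increasing BCs start in the cells $1,\ldots,K$, with at most one big BC starting in each cell. Suppose that for each $j\leq K$:
\begin{itemize}
\item if a big BC $i$ starts in $j$, the other bars in $j$ have total height at most $2(1-h_i(0))$;
\item otherwise, the load of $j$ is at most $3/2$.
\end{itemize}
Then these BCs can be divided into two blocks in polynomial time.
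\end{lemma}
\begin{proof}
Keep all start cells. Scan the BCs from left to right, taking the big BC last among those with the same start cell. Add each BC to the block that currently has the smaller load in its start cell.

If BC $i$ is big, this smaller load is at most $1-h_i(0)$. If $i$ is ordinary, the two loads sum to at most $3/2-h_i(0)$, so the new load is at most
$$
 \frac{3/2-h_i(0)}{2}+h_i(0)\leq 1 .
$$
Thus the start cell of $i$ is not overloaded. The cells to its left are unchanged. All BCs added so far have already started and are non-increasing, so no cell to its right has a larger load. \qed
\end{proof}

\begin{lemma}\label{l2}
Given an assignment, let $U$ be a set of BCs that are not discarded, with $\omega(U)\leq\omega(S)/2$ for every weight function $\omega$. Then $U$ can be packed into at most $\sum_\tau(N_\tau+1)$ blocks in polynomial time.
\end{lemma}
\begin{proof}
Take $m=\lceil N_\tau/2\rceil$ copies of a template $\tau$. Each slot has received at most $m$ BCs of $U$, and we put them in different copies. The profiles of the BCs of $U$ sent to the reserve sum to at most $mg$. By Property~\ref{p3}, we can distribute these BCs so that each copy gets at most $g_j+K\delta=g_j+1/4$ in coordinate $j$.

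In each copy, all profiles now sum to at most $3/2$ in every coordinate. Hence the bars in cell $j$, apart from the first bar of a big BC, have total height at most $3\theta_j/2$. We always have $\theta_j\leq1$, and $\theta_j\leq 1-h_i(0)$ if a big BC $i$ starts in $j$. By Lemma~\ref{l1}, the copies can be divided into $2m\leq N_\tau+1$ blocks. \qed
\end{proof}

\begin{lemma}\label{l3}
There is a constant $C$ such that some plan with at most $C$ templates and total multiplicity $N$ has an assignment that discards at most $\varepsilon N+O(1)$ BCs.
\end{lemma}
\begin{proof}
We build one template for each optimal block. The blocks themselves are never changed, but a big BC will be sent to a slot in the template of another block.

For an optimal block, let $J$ be the set of start cells of its big BCs. For $j\in J$, the \emph{room} at $j$ is $1-h_i(0)$, where $i$ is the big BC starting in $j$. The template gets a big slot in each cell of $J$, and we put $\theta_j=1$ for $j\notin J$. For $j\in J$, we will choose $\theta_j$ no smaller than the room at $j$. Since the block is feasible, this guarantees that
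\begin{equation}\label{e2}
 \text{the profiles of the block's own BCs sum to at most 1 in each coordinate.}
\end{equation}
The bound of the big slot at $s$ will be the profile of the block's own big BC at $s$, rounded up to multiples of $1/M$. Its $j$th coordinate is determined as soon as $\theta_j$ is.

Put $G=\lceil K/\varepsilon\rceil$ and perform the steps $j=K,K-1,\ldots,1$. Before step $j$, the \emph{signature} of a block consists of $J$ and of the coordinates $j+1,\ldots,K$ of $\theta$ and of the bounds of all its big slots.

At step $j$, consider each signature with $j\in J$ separately, and let $N'$ blocks have this signature. Sort them by non-decreasing room at $j$. Cut the list into at most $G$ groups of $\lceil N'/G\rceil$ blocks, the last group possibly being smaller. For each block, let $\theta_j$ be the largest room at $j$ in its group. Discard the big BCs that start at $j$ in the first group. Send those of each later group to the big slots at $j$ of different blocks of the preceding group.

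Each BC $i$ that is sent in this way fits its slot. Indeed, $1-h_i(0)\geq\theta_j$ for the receiving block, because of the sorting. The coordinates $1,\ldots,j$ of the profile of $i$ are zero. In the coordinates $j+1,\ldots,K$, the two blocks have the same $\theta$ and the same bound for this slot, because their signatures are equal.

Initially there are at most $2^K$ signatures. A step divides each class of blocks with equal signatures into at most $G(M+1)^K$ classes. So there are never more than $C_0=2^K\bigl(G(M+1)^K\bigr)^K$ signatures. A step discards at most $N/G+C_0$ BCs, and all steps together discard at most $\varepsilon N+KC_0$.

The ordinary BCs are sent to the template of their own block, with their own start cells. The small ones go to the reserve, which we define as the sum of their profiles rounded up to multiples of $1/M$. Each of the others gets its own ordinary slot, whose bound is its profile rounded up in the same way. By (\ref{e2}), there are at most $K/\delta=4K^2$ ordinary slots, and hence at most $Q$ slots in all. Again by (\ref{e2}), the bounds and the reserve sum to at most $1+(Q+1)/M=5/4$ in each coordinate.

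At most $C_0$ vectors $\theta$ occur, and there is a constant number of possibilities for the rest of a template. Merging equal templates gives the required plan and assignment. \qed
\end{proof}

\begin{lemma}\label{l4}
Let $\omega_1,\ldots,\omega_F$ be non-negative rational weight functions on $S$, where $F$ is a constant. In polynomial time one can find at most $(\ln2+O(\varepsilon))N+O(1)$ disjoint blocks whose removal leaves a set $U$ with $\omega_c(U)\leq\omega_c(S)/2$ for all $c$.
\end{lemma}
\begin{proof}
Given non-negative values of the BCs, a block with at least $1-\varepsilon$ times the maximum total value can be found in polynomial time. This is the multidimensional knapsack scheme of \cite{FC,PR}, and we recall the argument. Enumerate the blocks with at most $\lceil K/\varepsilon\rceil$ BCs. Extend each of them by linear programming, using only BCs that are no more valuable than any of its members. The options of a BC are the $K$ start cells and omission. By monotonicity, only the cells $1,\ldots,K$ need load constraints. Omit the split BCs, of which there are at most $K$ by Property~\ref{p2}. Either the best block is enumerated, or its $\lceil K/\varepsilon\rceil$ most valuable BCs are. In the latter case we lose at most an $\varepsilon$ fraction of its value.

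Ignore the weight functions that are identically zero, and start with $U=S$. Put $z_c=\omega_c(U)/\omega_c(S)$, and call $c$ \emph{active} if $z_c>1/2$. Define
$$
 k=\lceil(1+\ln F)/\varepsilon\rceil,\qquad \Psi=\sum_{c\ \mathrm{active}}z_c^k .
$$
While there is an active index, give each $i\in U$ the value $\sum_{c\ \mathrm{active}}z_c^k\,\omega_c(i)/\omega_c(U)$, find a nearly most valuable block as above, and remove it from $U$.

The values sum to $\Psi$, and the optimal blocks partition $U$ into at most $N$ blocks. So, if the removed block contains a fraction $f_c$ of $\omega_c(U)$, then
\begin{equation}\label{e3}
 \sum_{c\ \mathrm{active}}z_c^kf_c\geq(1-\varepsilon)\Psi/N.
\end{equation}

An index $c$ is inactive after $\lceil k/\varepsilon\rceil$ iterations with $f_c>\varepsilon/k$. Hence there are only $O(1)$ iterations in which $f_c>\varepsilon/k$ for some active $c$. In every other iteration, all active $c$ satisfy
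$$
 (1-f_c)^k\leq 1-kf_c+(kf_c)^2/2\leq 1-(1-\varepsilon)kf_c .
$$
By (\ref{e3}), such an iteration multiplies $\Psi$ by at most $\exp(-(1-\varepsilon)^2k/N)$. The quantity $\Psi$ is initially at most $F$, never increases, and exceeds $2^{-k}$ while there is an active index. The number of these iterations is therefore at most
$$
 1+\frac{k\ln2+\ln F}{(1-\varepsilon)^2k}\,N\leq 1+\frac{\ln 2+\varepsilon}{(1-\varepsilon)^2}\,N .
$$
This gives the required estimate. \qed
\end{proof}

\begin{theorem}\label{t1}
For any fixed $b$ and $\varepsilon>0$, non-increasing BCs with at most $b$ bars can be packed in deterministic polynomial time into at most
$$
 (1+\ln 2+\varepsilon)\,OPT+O(1)
$$
cells. If all BCs are also big, the same holds without the additive term.
\end{theorem}
\begin{proof}
For every plan, the algorithm $T$ builds a feasible packing in polynomial time. Since $N\leq OPT\leq bn$, the plan of Lemma~\ref{l3} is among those enumerated. For this plan, Step 1 splits at most $C(Q+K)$ BCs by Property~\ref{p2}, so it discards at most $\varepsilon N+O(1)$ BCs. Steps 2, 3 and 4 then produce at most
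$$
 (\ln2+O(\varepsilon))N+O(1),\qquad N+C,\qquad \varepsilon N+O(1)
$$
blocks, respectively. By (\ref{e1}), the length is at most $(1+\ln2+O(\varepsilon))\,OPT+O(1)$. It remains to apply Property~\ref{p1} in the big case and to rescale $\varepsilon$. \qed
\end{proof}

Reflecting the strip gives the same result for non-decreasing BCs.

We now show that, starting from three bars, the ratio cannot be brought arbitrarily close to 1. In the 3-Dimensional Matching Problem we have disjoint $q$-element sets $E_0,E_1,E_2$ and $m$ triples from $E_0\times E_1\times E_2$. Petrank \cite{Petrank} proved that there are absolute constants $B$ and $\varepsilon_0>0$ with the following property. Even if each element lies in at most $B$ triples, it is NP-hard to distinguish instances with $q$ disjoint triples from instances with at most $(1-\varepsilon_0)q$ disjoint triples. We may assume that each element $e$ lies in $\deg e\geq1$ triples, so $q\leq m\leq Bq$. Our reduction passes through a three-coloring of the edges of a bipartite graph, similar to the timetable problem of \cite{EIS}.

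\begin{theorem}\label{t2}
There is an absolute constant $\varepsilon_1>0$ such that, for any fixed $b\geq3$, no polynomial algorithm packs all sets of big non-increasing $b$-BCs into at most $(1+\varepsilon_1)\,OPT+O(1)$ cells, unless P=NP.
\end{theorem}
\begin{proof}
Number the elements $1,\ldots,3q$ and the triples $1,\ldots,m$. For $c\in\{0,1,2\}$, write $c^+=(c+1)\bmod3$. Each BC will have a \emph{kind} in $\{0,1,2\}$ and an integer \emph{label} $(u,v)$.
\begin{itemize}
\item Kind 0: one BC $(x,3t-x)$ for each triple $t$ and each $x\in\{0,1,2\}$.
\item Kind 1: one BC $(3t,3e)$ for each triple $t$ and each element $e$ of $t$.
\item Kind 2: for each $a\in\{0,1,2\}$ and $e\in E_a$, one BC $(3e+a,0)$ and $\deg e-1$ BCs $(3e+a^+,0)$.
\end{itemize}
There are $3m$ BCs of each kind, so $n=9m$. All $u$ and $v$ lie in $[0,11m]$. Put $D=50m$ and $\eta=1/(1000D)$. A BC of kind $c$ with label $(u,v)$ has the heights
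\begin{align*}
 h(0)&=0.6+\eta\,(3Dc-u-1/2),\\
 h(1)&=0.3+\eta\,(Dc-3Dc^++u+v),\\
 h(2)&=0.1-\eta\,(Dc^++v),
\end{align*}
followed by $b-3$ bars of height $\eta/(2b)$. Each of the three perturbations is less than $0.01$ in absolute value, so the BC is big and non-increasing.

In a feasible packing all start cells are different. A \emph{run} is a maximal sequence of BCs that start in consecutive cells. If $j$ directly follows $i$ in a run, their \emph{link} is $\lambda_{ij}=u_j-v_i$. A \emph{trio} is three consecutive BCs $i,j,k$ of a run, and for a trio we put
$$
 \Delta=(c_j-c_i^+)+3(c_k-c_j^+).
$$
Direct substitution gives
$$
 h_i(2)+h_j(1)+h_k(0)=1-\eta/2+\eta\,(D\Delta+\lambda_{ij}-\lambda_{jk}).
$$
The other bars in the start cell of $k$ sum to less than $\eta/2$. Hence the load of this cell is at most 1 if and only if
\begin{equation}\label{e4}
 D\Delta+\lambda_{ij}-\lambda_{jk}\leq0 .
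\end{equation}
Since $|\lambda_{ij}-\lambda_{jk}|<D$, inequality (\ref{e4}) implies $\Delta\leq0$. Since $|c_j-c_i^+|\leq2$, we have $\Delta=0$ exactly when $c_j=c_i^+$ and $c_k=c_j^+$. In that case (\ref{e4}) says that $\lambda_{ij}\leq\lambda_{jk}$.

\emph{From a matching to a packing.} Suppose that $q$ disjoint triples are given. For an element $e\in E_a$ of a triple $t$, put $x=a$ if $t$ is one of them, and $x=a^+$ otherwise. Form the sequence
\begin{equation}\label{e5}
 (x,3t-x),\quad(3t,3e),\quad(3e+x,0)
\end{equation}
of BCs of kinds $0,1,2$. These sequences use each BC exactly once. Join them into one run in non-decreasing order of $x$. The two links inside (\ref{e5}) and the link entering it all equal $x$. So every trio has $\Delta=0$ and satisfies (\ref{e4}). The first two cells have load below 1, and the loads do not increase after the last start. Thus $OPT\leq n+b-1$.

\emph{From a packing to a matching.} Consider a feasible packing with $r$ runs. The cell after the last start of each run is occupied and contains no start, so the length is at least $n+r$.

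Mark the first three bars of each BC of kind $c$ with the numbers $3c$, $c-3c^+$ and $-c^+$. The three kinds are equally frequent, so all marks sum to 0. The value $\Delta$ of a trio $i,j,k$ is the sum of the three marks in the start cell of $k$. Each run has at most 6 marks that are not counted in this way, and each mark has absolute value at most 6. So the values $\Delta$ sum to at least $-36r$. They are non-positive integers, and therefore at most $36r$ of them are nonzero.

Cut the runs once inside each trio with $\Delta\neq0$. We get at most $37r$ pieces. In a piece with at least three BCs, the kinds follow the cyclic order $0,1,2$, and the links do not decrease. Call a BC of kind 1 \emph{good} if it is the middle one of five consecutive BCs of a piece whose four links are equal. Call the common value of these links its \emph{color}.

In each piece, at most two BCs of kind 1 are too close to an end to be the middle one of five. A link from kind 2 to kind 0 belongs to $\{0,1,2\}$, so the sequence of such links increases at most twice along a piece. Hence each piece has at most four BCs of kind 1 that are not good, and there are at most $148r$ of them in total.

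Let $(3t,3e)$ be good, with $e\in E_a$ and color $x$. Equality of the links forces its two neighbors to be exactly as in (\ref{e5}). In particular, $x\in\{a,a^+\}$. Different good BCs have different predecessors and different successors. So the good BCs of one triple have different colors. Moreover, among the good BCs of $e$, at most one has color $a$ and at most $\deg e-1$ have color $a^+$.

At least $m-148r$ triples have three good BCs. The colors of such a triple, listed in the order $E_0,E_1,E_2$, can only be $(0,1,2)$ or $(1,2,0)$. At most $\sum_{e\in E_0}(\deg e-1)=m-q$ triples have the second pattern, and those with the first pattern are disjoint. Thus there are at least $q-148r$ disjoint triples.

If there are at most $(1-\varepsilon_0)q$ disjoint triples, then $r\geq\varepsilon_0q/148$. Since $n\leq9Bq$, this gives $OPT\geq(1+\varepsilon_0/(1332B))\,n$. For $\varepsilon_1=\varepsilon_0/(1400B)$, an algorithm as in the statement would distinguish the two cases for all sufficiently large $n$. \qed
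\end{proof}

\section{Algorithm $R$}
In this section the BCs are big and otherwise arbitrary. Algorithm $R$ is a local search with the Rosenthal potential. Gupta, Lee and Li used this method for set cover \cite{GLL}, with one term of the potential per chosen set. We follow their argument but take one term per cell. As a result, the ratio depends on the number of bars rather than on the size of a block.

For a block $W$, let $m_j(W)$ be the number of bars in its cell $j$. With $H_0=0$, put
$$
 \Phi(W)=\sum_{j=1}^{K+b}H_{m_j(W)}.
$$
The algorithm maintains a partition of $S$ into blocks, and its \emph{potential} is the sum of $\Phi$ over these blocks. Initially each BC forms its own block. A \emph{move} takes any block $W$, deletes the BCs of $W$ from their current blocks, and adds $W$ to the partition. The algorithm makes moves that decrease the potential as long as they exist, and then lays the blocks side by side.

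\begin{lemma}\label{l5}
Let $W_1,\ldots,W_N$ be the optimal blocks. The algorithm $R$ builds a packing of length $L\leq\Phi(W_1)+\ldots+\Phi(W_N)$.
\end{lemma}
\begin{proof}
In the final partition, charge $1/m$ to each bar that lies in a cell with $m$ bars. Let $\pi_i$ be the total charge of the bars of BC $i$. Then $\sum_i\pi_i=L$.

Deleting $k$ of the $m$ bars in a cell decreases the potential by $H_m-H_{m-k}\geq k/m$. So the move with a block $W$ changes the potential by at most $\Phi(W)-\sum_{i\in W}\pi_i$. No move decreases the potential, and hence $\sum_{i\in W}\pi_i\leq\Phi(W)$. Summing over the optimal blocks proves the claim. \qed
\end{proof}

\begin{theorem}\label{t3}
For any fixed $b$ and $\varepsilon>0$, big BCs with at most $b$ bars can be packed in deterministic polynomial time into at most $(H_b+\varepsilon)\,OPT$ cells.
\end{theorem}
\begin{proof}
A block contains at most $K+b$ big BCs, so there are polynomially many blocks. The potential is a non-negative multiple of $1/(K+b)!$ and is initially at most $bn$. Hence the algorithm $R$ makes $O(n)$ moves and runs in polynomial time.

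For every integer $m\geq0$ we have $H_m\leq H_b+(m-b)/b$. We apply this inequality to the $N(K+b)$ cells of the optimal blocks, which contain at most $bn$ bars. Lemma~\ref{l5}, inequality (\ref{e1}) and $n\leq OPT$ give
$$
 L\leq(H_b-1)N(K+b)+n\leq(1+\varepsilon)H_b\,OPT+O(1).
$$
It remains to apply Property~\ref{p1} and to rescale $\varepsilon$. \qed
\end{proof}

The order of this ratio cannot be improved. In the VBPP, rational vectors from $[0,1]^d$ must be divided into a minimum number of bins, with sum at most 1 in every coordinate of every bin. We use Theorem 1.1 of \cite{Sandeep}: there are absolute constants $d_0$ and $c>0$ such that, for every fixed $d\geq d_0$, the VBPP has no polynomial algorithm with asymptotic ratio $c\log d$ unless P=NP.

\begin{theorem}\label{t4}
There is an absolute constant $c_1>0$ such that, for any sufficiently large fixed $b$, no polynomial algorithm packs all sets of big $b$-BCs into at most $c_1\ln b\cdot OPT+O(1)$ cells, unless P=NP.
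\end{theorem}
\begin{proof}
Put $d=\lfloor(b/4)^{1/3}\rfloor$ and $k=2d^2$, so that $2dk\leq b$. Consider an instance of the $d$-dimensional VBPP with optimum $\beta$.

The vectors with all coordinates at most $1/(2d)$ have a sum $\sigma$ with $\max_j\sigma_j\leq\beta$. By Property~\ref{p3}, we can pack them into $\max\{1,\lceil2\max_j\sigma_j\rceil\}\leq2\beta$ bins. We set them aside. A bin can hold at most $k$ of the other vectors.

Let $q$ be a common denominator of all coordinates, and put $\gamma=1/(3q)$ and $\eta=\gamma/(2k^2)$. For each remaining vector $v$, create a big $b$-BC with the heights
$$
 h(t)=\begin{cases}
 1-k\eta, & t=0;\\
 \eta, & 1\leq t<k;\\
 (1-\gamma)v_j+2k\eta, & (2j-1)k\leq t<2jk,\quad j=1,\ldots,d;\\
 2k\eta, & \text{for all other } t<b.
 \end{cases}
$$
We call the $k$ bars that depend on $v_j$ the $j$th \emph{plateau}.

Take the BCs of one feasible bin and start them in consecutive cells $1,2,\ldots$. Each of the first $k$ cells contains at most one first bar and at most $k$ bars of height $\eta$. A later cell contains no first bar, and all plateaus that meet it have the same index $j$. Its load is thus at most $1-\gamma+2k^2\eta=1$. These BCs occupy at most $b+k\leq 2b$ cells, so $OPT\leq2b\beta$.

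Conversely, consider a feasible packing of length $L$. A first bar cannot share a cell with a bar of height at least $2k\eta$. So any two start cells differ either by less than $k$ or by at least $b$. Since $2k\leq b$, the BCs fall into classes such that the starts differ by less than $k$ within a class and by at least $b$ between classes. Different classes occupy disjoint sets of at least $b$ cells, so there are at most $L/b$ classes.

For each $j$, the $j$th plateaus of one class have a cell in common. The corresponding numbers $v_j$ therefore sum to at most $1/(1-\gamma)<1+1/q$. This sum is a multiple of $1/q$, so it is at most 1. Hence each class is a feasible bin.

An algorithm with $L\leq\rho\,OPT+O(1)$ thus packs all the vectors into at most $(2\rho+2)\beta+O(1)$ bins. Unless P=NP, this forces $2\rho+2\geq c\log d$ for large $b$, and so $\rho=\Omega(\log b)$. \qed
\end{proof}

\section{Conclusion}
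We examined the two assumptions of \cite{EMNP2} for bar charts with any fixed number of bars. Monotonicity alone gives the asymptotic ratio $1+\ln2+\varepsilon$, whatever the number of bars. Bigness alone gives the ratio $H_b+\varepsilon$, whose logarithmic order is optimal unless P=NP. Under both assumptions together, two bars allow the estimate $OPT+1$ \cite{EKMN}, while three bars already exclude an approximation scheme unless P=NP.

We have not shown that $1+\ln2$ is optimal, and it would be interesting to know whether $3/2$ is attainable for big non-increasing BCs with every fixed $b$. Another question is whether a ratio independent of $b$ is possible for big BCs that first rise and then fall. The right-to-left grouping of Lemma~\ref{l3} does not apply to them, because the room above the highest bar is then used from both sides.

\end{document}
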